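\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\title{A Short Proof that Linear Remainders Are Tightest in the
Khajenejad--Yong Family of Decomposition Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a vector field on a box, each of whose partial Clarke derivatives
is uniformly bounded on at least one side. Khajenejad and Yong built a family
of remainder-form decomposition functions from such bounds and showed that
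finitely many linear remainders give the tightest enclosure in the family.
We derive both results, and the accompanying error bounds, from one chain of
inequalities between increments. The proof covers discrete and continuous
time together. It needs no continuity hypothesis, and a single bisection
replaces the sum rule and mean value theorem of nonsmooth analysis. As in the
original proof, the signs of a remainder must match those of its supporting
vector. We show that this convention cannot be dropped and that it excludes
no valid decomposition function from the family.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{onotone} maps are easy to bound, since their extreme values
on a box occur at two corners. Mixed-monotonicity carries this advantage over
to other maps, by realizing them as the diagonal of a \emph{decomposition
function} that increases in one argument and decreases in the other
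\cite{GH,CA}. The resulting estimates of reachable sets are only as good as
the decomposition function, so one looks for the tightest that can be
computed. Khajenejad and Yong \cite{KY} solved this problem within an
infinite-dimensional family that is defined by one-sided derivative bounds.
This note gives a simpler proof of their theorem.

\emph{Literature review.}
Coogan and Arcak \cite{CA} treated Jacobians of constant sign by selecting
corners. Yang, Mickelin and Ozay \cite[Theorem 2]{YMO} added a linear
correction to handle differentiable maps whose derivatives change sign. The
tightest of all decomposition functions is also known, but evaluating it
requires global optimization \cite{ADC}. The family in \cite{KY}, which draws
on the remainder forms of \cite{CL}, allows nonsmooth maps and nonlinear
corrections. Its validity and the optimality of its linear members are proved
there through three lemmas and two propositions, which rest on a sum rule and
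a mean value theorem adapted from \cite{DR}.\footnote{Numbering and
comparisons refer to the preprint \cite{KY}. We have not examined the text of
the journal version \cite{KYj}. As we recall, it also admits certain
discontinuous systems, and we claim no novelty for allowing jumps.}

Later work contains short arguments for related statements. The splitting
into a linear and a sign-stable part is derived in
\cite[Propositions 2 and 4]{KSY} under finite two-sided Jacobian bounds. The
enclosure property of the linear corner bounds is proved for $C^1$ maps in
\cite[Proposition 1 and Remark 1]{JHC}. Neither argument addresses nonlinear
remainders or optimality in the family. Increments are compared in \cite{FKA}
for a different optimization problem, over differences of nondecreasing
functions, whose answer is a total variation.

\emph{Contribution.}
The construction and the theorems are those of \cite{KY}, as is the view of
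the vector field as a difference of monotone functions. Our two tools are
classical: orthant orders \cite{AS}, and the bisection of chords, which
replaces the mean value theorem in some treatments of calculus \cite{Tu}. For
a vector field on a box, with each partial Clarke derivative uniformly bounded
on at least one side, we contribute the following.
\begin{enumerate}[1)]
\item We reduce \cite[Theorems 1 and 2]{KY} to the chain \eqref{eq:key} below.
Its outer terms give validity and its right inequality gives tightness. No
outside theorem is invoked, and the either-sided Lipschitz hypothesis of
\cite{KY} is not needed.
\item We show that the slack in the left inequality is the error bound of
\cite[Theorem 3]{KY}.
\item We make explicit a sign convention that the proofs in \cite{KY} use but
the statements omit. Without it those statements are false. With it, no valid
decomposition function is lost.
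\end{enumerate}

\section{Background and Problem Formulation}
\subsection{Notation}
Vector inequalities are componentwise, and $e_1,\dots,e_n$ is the standard
basis of $\R^n$. The domain $\Z\subseteq\R^n$ is a \emph{box}, that is, a
product of real intervals of positive length. These need not be closed or
bounded. A \emph{$j$-chord} is a segment from $y$ to $y+\lambda e_j$ in $\Z$,
with $\lambda>0$. The \emph{slope} of $\varphi:\Z\to\R$ on this chord is
$(\varphi(y+\lambda e_j)-\varphi(y))/\lambda$.

\subsection{Definitions and Preliminaries}
Consider a system whose $i$-th equation is $x_{i,t+1}=f(z_t)$ in discrete time
or $\dot x_{i,t}=f(z_t)$ in continuous time. Here $z_t\in\Z$ lists the state
and then the disturbance. The equations are decomposed one at a time, so we
fix $i$ and work with the scalar function $f:\Z\to\R$. In continuous time we
call the index $i$ \emph{frozen} and all other indices \emph{free}. In
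discrete time every index is free.

\begin{defn}[Decomposition Functions]\label{def:dec}
A map $F:\Z\times\Z\to\R$ is a decomposition function for $f$ if
$F(z,z)=f(z)$, and $F(z,\hat z)$ does not decrease when a free coordinate of
$z$ is raised or any coordinate of $\hat z$ is lowered.
\end{defn}

It follows that, for $\ul z\le y\le\ol z$ in $\Z$,
\begin{equation}\label{eq:encl}
F(\ul z,\ol z)\le f(y)\le F(\ol z,\ul z).
\end{equation}
In continuous time the left bound is asserted for $y_i=\ul z_i$ and the right
bound for $y_i=\ol z_i$. A larger left side or a smaller right side is called
\emph{tighter}.

\begin{defn}[Partial Clarke Derivatives]
For $\varphi:\Z\to\R$, the numbers
$\ul J^\varphi_j(z),\ol J^\varphi_j(z)\in[-\infty,\infty]$ are the lower and
upper limits of the slope of $\varphi$ on the $j$-chord from $y$ to
$y+\lambda e_j$, as $(y,\lambda)\to(z,0)$.
\end{defn}

The next observation is the only analysis in the main proof.

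\begin{prop}[Bisection]\label{prop:bis}
Let $\varphi:\Z\to\R$ be any function. If $\ol J^\varphi_j\le\beta$ on $\Z$,
then $\varphi$ has slope at most $\beta$ on every $j$-chord. If
$\ul J^\varphi_j\ge\alpha$ on $\Z$, then it has slope at least $\alpha$ on
every $j$-chord.
\end{prop}
\begin{proof}
The slope $s$ on a chord is the average of the slopes on its two halves, so
one half has slope at least $s$. Repeating this gives nested chords of slope
at least $s$ that shrink to a point $z$ of the original chord. Hence
$s\le\ol J^\varphi_j(z)\le\beta$. For the second claim, apply the first to
$-\varphi$.
\end{proof}

\subsection{Modeling Framework and Problem Statement}
Our only hypothesis on $f$ is the derivative bound of
\cite[Assumption 2]{KY}, which is also imposed on a box there.

\begin{assumption}\label{as}
For each free $j$ there are constants
$\ul J_j,\ol J_j\in[-\infty,\infty]$, with $\ul J_j>-\infty$ or
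$\ol J_j<\infty$, such that
$\ul J_j\le\ul J^f_j(z)\le\ol J^f_j(z)\le\ol J_j$ for all $z$ in the box $\Z$.
\end{assumption}

We now describe the family of \cite{KY}. For free $j$, put
\[
a_j\triangleq\min(\ul J_j,0),\qquad b_j\triangleq\max(\ol J_j,0).
\]
The set $\M$ of \emph{supporting vectors} consists of all $m\in\R^n$ such that
$m_j\ge b_j$ or $m_j\le a_j$ for each free $j$, and $m_j=0$ if $j$ is frozen.
We give a free index the sign $\sigma_j=+1$ in the first case and
$\sigma_j=-1$ in the second. If $m_j=a_j=b_j=0$, either sign may be chosen, and
the choice is regarded as part of $m$.

The subset $\M^c$ consists of the supporting vectors $c$ with $c_j=b_j$ when
$\sigma_j=+1$ and $c_j=a_j$ when $\sigma_j=-1$. It is nonempty by
Assumption~\ref{as} and has at most $2^n$ elements. Each $m\in\M$ has the same
signs as exactly one $c\in\M^c$.

\begin{defn}[Remainder-Form Family]\label{def:fam}
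For $m\in\M$, let $\cH_m$ be the set of all \emph{remainders} $h:\Z\to\R$ that
satisfy, on $\Z$ and for each free $j$,
\begin{equation}\label{eq:match}
\ul J^h_j\ge b_j\ \text{ if }\sigma_j=+1,\qquad
\ol J^h_j\le a_j\ \text{ if }\sigma_j=-1.
\end{equation}
Given $z,\hat z\in\Z$, define the corners $u,v\in\Z$ by
\begin{equation}\label{eq:corner}
(u_j,v_j)\triangleq\begin{cases}
(\hat z_j,z_j),&\sigma_j=+1,\\
(z_j,\hat z_j),&\sigma_j=-1,\\
(z_j,z_j),&j\text{ frozen}.
\end{cases}
\end{equation}
The family consists of the functions
\begin{equation}\label{eq:fam}
f_d(z,\hat z;m,h)\triangleq f(u)+h(v)-h(u)
\end{equation}
with $m\in\M$ and $h\in\cH_m$.
\end{defn}

In \cite{KY}, the corners $u$ and $v$ are written $\zeta_m(z,\hat z)$ and
$\zeta_m(\hat z,z)$, and the frozen value $z_i$ is written $x_i$. Condition
\eqref{eq:match} puts the derivatives of $h$ on the same side of the gap
$(a_j,b_j)$ as $m_j$. This is the sign convention mentioned above, and we
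return to it in Section~\ref{sec:sign}.

\begin{problem}
Under Assumption~\ref{as}, show that the family consists of decomposition
functions, and find the tightest bounds \eqref{eq:encl} that it provides.
\end{problem}

\section{Main Results}
\subsection{Remainder-Form Decomposition Functions}

\begin{thm}[Validity; cf.\ {\cite[Theorem 1]{KY}}]\label{thm:valid}
Under Assumption~\ref{as}, $f_d(\cdot,\cdot\,;m,h)$ is a decomposition
function for $f$ for every $m\in\M$ and $h\in\cH_m$.
\end{thm}

For the proof, we order $\Z$ by the signs of $m$. Write $p\preceq q$ if
$\sigma_jp_j\le\sigma_jq_j$ for each free $j$, and $p_j=q_j$ if $j$ is frozen.

\begin{lem}[Increment Chain]\label{lem:key}
Let Assumption~\ref{as} hold, let $m\in\M$ and $h\in\cH_m$, and let $c\in\M^c$
have the signs of $m$. For all $p\preceq q$ in $\Z$,
\begin{equation}\label{eq:key}
\max\{0,\,f(q)-f(p)\}\le c^\top(q-p)\le h(q)-h(p).
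\end{equation}
\end{lem}
\begin{proof}
Each of the three inequalities in \eqref{eq:key} compares two increments, and
increments add along a path. So we may assume that $p$ and $q$ differ in
exactly one coordinate $j$. Divide by $q_j-p_j$, which has sign $\sigma_j$.
If $\sigma_j=+1$, the claim is that on this chord the functions $0$ and $f$
have slope at most $b_j$, and $h$ has slope at least $b_j$. If $\sigma_j=-1$,
it is that $0$ and $f$ have slope at least $a_j$, and $h$ has slope at most
$a_j$. Proposition~\ref{prop:bis} gives both from Assumption~\ref{as} and
\eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
If $z=\hat z$, then $u=v=z$ and $f_d=f(z)$. The outer terms of \eqref{eq:key}
show that $h$ and $h-f$ are nondecreasing for $\preceq$. By \eqref{eq:corner},
raising a free coordinate of $z$ or lowering a coordinate of $\hat z$ can only
move $v$ up and $u$ down in this order. Therefore $f_d=h(v)-(h-f)(u)$ does not
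decrease.
\end{proof}

We come to the main theorem. For $c\in\M^c$, with $u,v$ given by
\eqref{eq:corner} for the signs of $c$, let
\[
L_c(z,\hat z)\triangleq f(u)+c^\top(v-u).
\]

\begin{thm}[Tightness; cf.\ {\cite[Theorem 2]{KY}}]\label{thm:tight}
Under Assumption~\ref{as},
\[
\ol f_d\triangleq\min_{c\in\M^c}L_c,\qquad
\ul f_d\triangleq\max_{c\in\M^c}L_c
\]
are decomposition functions for $f$, each computed from at most $2^n$ values
of $f$. They give the tightest bounds in the family: for all $\ul z\le\ol z$
in $\Z$,
\begin{align*}
\ol f_d(\ol z,\ul z)&=\min_{m\in\M,\ h\in\cH_m}f_d(\ol z,\ul z;m,h),\\
\ul f_d(\ul z,\ol z)&=\max_{m\in\M,\ h\in\cH_m}f_d(\ul z,\ol z;m,h).
\end{align*}
\end{thm}
\begin{proof}
Each $L_c$ belongs to the family, with $m=c$ and $h(y)=c^\top y$. It is thus a
decomposition function, and finite minima and maxima preserve
Definition~\ref{def:dec}. Now take any $m\in\M$ and $h\in\cH_m$, and let
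$c\in\M^c$ have the signs of $m$. Then
\[
f_d(z,\hat z;m,h)-L_c(z,\hat z)=h(v)-h(u)-c^\top(v-u).
\]
If $z\ge\hat z$, then $u\preceq v$, and this difference is nonnegative by the
right inequality in \eqref{eq:key}. If $z\le\hat z$, then $v\preceq u$, and it
is nonpositive for the same reason. So $L_c$ is at least as tight as
$f_d(\cdot,\cdot\,;m,h)$ on both sides.
\end{proof}

\begin{rem}
In \cite{KY}, $f$ and $h$ must also be either-sided locally Lipschitz, a
weakening of local Lipschitz continuity, and $h$ may not depend on a frozen
coordinate. The optimal remainders $y\mapsto c^\top y$ meet both requirements,
so Theorem~\ref{thm:tight} holds for that smaller family as well. Also, the
choice of sign when $a_j=b_j=0$ does not affect $L_c$, because then $c_j=0$
and $f$ is independent of its $j$-th argument by Proposition~\ref{prop:bis}.
\end{rem}

\subsection{Error Bounds}
Fix $B=[\ul z,\ol z]\subseteq\Z$. In continuous time, take
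$\ul z_i=\ol z_i$, as in \cite[Definition 1]{KY}. The \emph{error} of an
interval $[\ell,r]\supseteq f(B)$ is $\max\{r-\sup_Bf,\ \inf_Bf-\ell\}$. For
$c\in\M^c$, let $u\preceq v$ be the corners of $(z,\hat z)=(\ol z,\ul z)$, and
denote the first two terms of \eqref{eq:key} by
\[
\delta_c\triangleq\max\{0,f(v)-f(u)\},\qquad
\Delta_c\triangleq c^\top(v-u).
\]

\begin{thm}[Error Bounds; cf.\ {\cite[Theorem 3]{KY}}]
Under Assumption~\ref{as}, the interval
$[\ul f_d(\ul z,\ol z),\ol f_d(\ol z,\ul z)]$ has the least error $E$ among the
enclosures \eqref{eq:encl} of $f(B)$ whose two endpoints come from members of
the family. Moreover,
\begin{align*}
E&\le\min_{c\in\M^c}(\Delta_c-\delta_c)\le\min_{c\in\M^c}\Delta_c\\
&=\sum_{j\text{ free}}\min(-a_j,b_j)\,(\ol z_j-\ul z_j).
\end{align*}
\end{thm}
\begin{proof}
The first claim follows from Theorem~\ref{thm:tight}. Fix $c\in\M^c$.
Exchanging $\ol z$ and $\ul z$ exchanges $u$ and $v$, so the interval lies in
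$[f(v)-\Delta_c,\,f(u)+\Delta_c]$. Since $u,v\in B$, we have
$\sup_Bf\ge f(u)+\delta_c$ and $\inf_Bf\le f(v)-\delta_c$. Hence
$E\le\Delta_c-\delta_c\le\Delta_c$. Finally,
$\Delta_c=\sum_j|c_j|(\ol z_j-\ul z_j)$ can be minimized term by term.
\end{proof}

\subsection{The Sign Convention}\label{sec:sign}
The proofs above do not depend on this subsection, which relates
Definition~\ref{def:fam} to the wording of \cite{KY}. As printed, the
derivative condition on $h$ in \cite[Theorem 1]{KY} does not involve $m$. For
free $j$ it reads
\begin{equation}\label{eq:gap}
[\ul J^h_j(z),\ol J^h_j(z)]\cap(a_j,b_j)=\emptyset
\quad\text{for all }z\in\Z.
\end{equation}
The proof there then selects the corner according to the side of the gap on
which the derivative of $h$ lies, which is \eqref{eq:match}. Some such link
between $m$ and $h$ is necessary.

\begin{exm}
In discrete time, take $\Z=\R$, $f=0$, $a_1=-1$ and $b_1=m_1=1$. For $t\ge1$,
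the function $h(y)=-ty$ satisfies \eqref{eq:gap}. But \eqref{eq:fam} equals
$t(\hat z-z)$, which is not a decomposition function, and its value at $(1,0)$
tends to $-\infty$ as $t\to\infty$.
\end{exm}

On the other hand, \eqref{eq:match} discards nothing valid.

\begin{prop}[No Loss from Matching Signs]
Let Assumption~\ref{as} hold, let $m\in\M$, and let $h:\Z\to\R$ satisfy
\eqref{eq:gap} for all free $j$. If the function $F$ defined by \eqref{eq:fam}
is a decomposition function, then $F=f_d(\cdot,\cdot\,;m',h)$ for some
$m'\in\M$ with $h\in\cH_{m'}$.
\end{prop}
\begin{proof}
Suppose that \eqref{eq:match} fails for an index $j$ with $\sigma_j=+1$. On any
$j$-chord from $y$ to $y'=y+\lambda e_j$, Definition~\ref{def:dec} gives
$F(y',y)\ge\max\{f(y),f(y')\}$, that is,
\begin{equation}\label{eq:one}
h(y')-h(y)\ge\max\{0,f(y')-f(y)\}.
\end{equation}
Thus $\ul J^h_j\ge0$, and the failure of \eqref{eq:match} forces $b_j>0$. The
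gap is then nonempty, so by \eqref{eq:gap} the sets
\[
\{\ul J^h_j\ge b_j\}=\{\ul J^h_j>a_j\},\quad
\{\ol J^h_j\le a_j\}=\{\ol J^h_j<b_j\}
\]
partition $\Z$. Both are relatively open, since $\ul J^h_j$ is lower
semicontinuous and $\ol J^h_j$ is upper semicontinuous by their definition.
As $\Z$ is connected and the first set is not all of $\Z$, we get
$\ol J^h_j\le a_j$ everywhere. Hence $a_j=0$, and Proposition~\ref{prop:bis}
gives
\begin{equation}\label{eq:two}
h(y')-h(y)\le\min\{0,f(y')-f(y)\}.
\end{equation}
By \eqref{eq:one} and \eqref{eq:two}, neither $f$ nor $h$ depends on its $j$-th
argument. Replacing $(m_j,\sigma_j)$ by $(0,-1)$ therefore leaves $F$ unchanged
and makes \eqref{eq:match} hold for $j$. The case $\sigma_j=-1$ is symmetric,
with the roles of \eqref{eq:one} and \eqref{eq:two} exchanged. Treating each
index in turn gives $m'$.
\end{proof}

Consequently, the bounds of Theorem~\ref{thm:tight} are also the tightest among
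all decomposition functions that the printed definition in \cite{KY} produces.

\section{Comparison with the Existing Proof}
The proof in \cite{KY} works with derivatives. For validity, it estimates the
Clarke derivatives of $f-h$ by a sum rule (Proposition 9 there), deduces that
$f-h$ and $-h$ have the same stable signs (Lemma 1), and converts signs into
monotonicity by a nonsmooth mean value theorem (Proposition 10). It then checks
\eqref{eq:fam} along two chains of intermediate points. For tightness, it
reduces $\M$ to $\M^c$ (Lemma 2) and applies the mean value theorem again to
reduce to linear remainders (Lemma 3). The error bounds call on a further
theorem from \cite{CL}. Since the functions need not be locally Lipschitz, both
nonsmooth tools are required beyond their usual setting.

Here the derivative bounds on $f$ and on $h$ become bounds on increments
\emph{before} the two functions are combined. Increments are finite and
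subtract exactly, so no sum rule is needed. Only one-sided bounds on them are
used, so bisection suffices, and subdifferentials and continuity play no role.
The coordinatewise argument occurs once, as the telescoping step of
Lemma~\ref{lem:key}. Finally, the linear function that separates $f$ from $h$
in \eqref{eq:key} is itself the best remainder with those signs. Tightness
therefore requires no estimate beyond the one already used for validity.

\section{Conclusion}
On a box, and under one-sided bounds on the partial Clarke derivatives, the
chain \eqref{eq:key} yields the validity of the sign-matched remainder-form
family of Khajenejad and Yong, the optimality of its linear members within
that family, and their error bounds. The argument is the same in discrete and
continuous time, and its only analytic step is the bisection of a segment.

\end{document}
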